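# Bounded-Degree Helper Networks Approach the Capacity of Hierarchical Secure Coded Gradient Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure coded gradient aggregation, $K$ users send coded gradients to a master through $N$ helpers. Each user reaches at least $N_r$ helpers, the master hears at least $N_r$ helpers, and up to $T<N_r$ helpers may collude. Lu, Cheng, Kang and Liu showed that the optimal rate on both hops is $1/(N_r-T)$ when every two helpers share a link. We ask how many of these links are needed, keeping their single sharing round and their publicly known straggling pattern. With sufficiently many users, the exact optimum is achievable if and only if every helper has at least $N-T-1$ neighbors. In contrast, a bounded degree suffices to approach it. For every $0<\varepsilon\le 1/2$ and every $N$, we construct a helper graph of maximum degree $\varepsilon^{-O(1)}$ over which the rate $1/(N_r-T-\varepsilon N)$ is achievable on both hops whenever $N_r-T>\varepsilon N$. The exponent depends only on the characteristic of the field. The scheme has zero error and perfect security, serves any number of users, and needs no trusted third party. For fixed straggling and collusion fractions, small $\varepsilon$, and large $N$ and $K$, degree $\Omega(1/\varepsilon)$ is necessary and no planar helper graph suffices.

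## I. Introduction

Secure aggregation allows a server to compute the sum of many local gradients without learning the individual ones [2], [3]. In edge networks, the gradients often pass through a layer of helpers over unreliable links. Coded gradient aggregation for this architecture was introduced by Prakash *et al.* [4] and developed in [5], [6]. Liang *et al.* [7] added security in a multi-server variant. The helpers in these works do not communicate with each other.

Lu *et al.* [1] gave the helpers one round of communication and keys from a trusted third party. They proved that the optimal rate of each hop is then $1/(N_r-T)$. In their scheme, a helper that misses an upload rebuilds it from $N_r$ helpers that received it. Since the straggling links are arbitrary, every pair of helpers must be connected. A complete backhaul network is a strong requirement when $N$ is large, so we ask which helper graphs can replace it.

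A sparse graph faces an immediate obstacle. The straggling links of one user may cover a helper and all its neighbors, and this helper then has no access to that user's data. Different users can cut off different helpers, so with many users every helper may be cut off from someone. The missing uploads cannot all be repaired, and the affected helpers cannot be discarded.

We show that this obstacle can be overcome with an arbitrarily small loss in rate, on a graph whose degree does not grow with $N$ or $K$. Our scheme does not restore the missing symbols. It replaces each damaged codeword by a locally computable vector that is congruent to it modulo a fixed subspace of small dimension. These vectors can be added even when the users have different straggling patterns. We also determine which graphs achieve the exact optimum when there are enough users, and we show that the degree must grow as the loss tends to zero.

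We are not aware of earlier results on incomplete helper graphs in this model. Hierarchical secure aggregation with dropouts is studied under a different two-round model in [8]. In [9], users on a regular graph securely compute their neighborhood sums. Constant-degree networks for almost-everywhere reliable transmission are constructed in [10], with polylogarithmically many rounds.

The construction uses several known ideas. The groups are a variant of those of Kaufman and Oppenheim [11], on which Dinur, Liu and Zhang [12] built codes with Reed–Solomon constraints along lines. The local codes are the lifted codes of Guo, Kopparty and Sudan [13]; see [14] for an earlier use of locally correctable inner codes in expander codes. The spectral estimate uses the angle method of [15], and the distance estimate follows [16]. Committees [17], expander-based distribution of symbols [18], resharing [19] and coset coding [20] are also standard. The new ingredient is Lemma 1, which corrects a constant fraction of erasures modulo a small subspace by one sparse linear map.

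### A. Paper Organization

Section II describes the model, and Section III states the results. Section IV constructs the bounded-degree scheme. Section V gives the scheme that attains the exact optimum. Section VI proves the converse bounds, and Section VII concludes.

### B. Notations

We write $[a]=\{1,\dots,a\}$, $X_{\mathcal I}=(X_i)_{i\in\mathcal I}$ and $a^+=\max\{a,0\}$. Entropies are in $q$-ary units. For a linear code $\mathcal C\subseteq\mathbb F^{\mathcal V}$, its dual is $\mathcal C^\perp$, and $\mathcal C^l$ is the set of matrices with $l$ columns, all in $\mathcal C$. For $\mathcal B\subseteq\mathcal V$, we identify $\mathbb F^{\mathcal B}$ with the vectors supported on $\mathcal B$.

## II. System Model

We use the model of [1], with the inter-helper links restricted to an undirected graph $G$ on $[N]$. For $\mathcal A\subseteq[N]$, let $\Gamma(\mathcal A)$ consist of $\mathcal A$ and all its neighbors. Since [1] shows that the problem is infeasible for $N_r\le T$, we assume $1\le T<N_r<N$ and put
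$$D\triangleq N_r-T,\qquad S\triangleq N-N_r .$$

User $k$ holds a uniform gradient $W_k\in\mathbb F_q^L$ and private randomness $F_k$. Helper $n$ holds randomness $Z_n$. The variables $W_1,\dots,W_K,F_1,\dots,F_K$ and the tuple $Z_{[N]}$ are mutually independent. The $Z_n$ may be correlated by a trusted third party. A scheme is *dealer-free* if they are mutually independent. The master wants $W=\sum_kW_k$.

*1) Users Uploading Phase.* User $k$ sends helper $n$ a function $X_{k,n}$ of $(W_k,F_k)$, of $L_X$ symbols. The uploads reach an arbitrary set $\mathcal N_k$ of at least $N_r$ helpers. The pattern $\boldsymbol\nu=(\mathcal N_1,\dots,\mathcal N_K)$ then becomes known to the helpers and the master. Only the *surviving* helpers, those in $\mathcal N_{\rm UH}=\bigcup_k\mathcal N_k$, take further part.

*2) Sharing and Computation Phase.* In a single round, each surviving helper $n$ sends each surviving neighbor in $G$ a function of $Z_n$ and its received uploads. Let $\mathcal M_n^{\boldsymbol\nu}$ denote the messages that helper $n$ receives. It then computes a response $Y_n^{\boldsymbol\nu}$ of $L_Y$ symbols from everything it holds.

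*3) Reconstruction Phase.* The master receives the responses of an arbitrary set $\mathcal N_{\rm HM}\subseteq\mathcal N_{\rm UH}$ of at least $N_r$ helpers.

*Correctness.* For all $\boldsymbol\nu$ and $\mathcal N_{\rm HM}$,
$$H\big(W\mid Y^{\boldsymbol\nu}_{\mathcal N_{\rm HM}}\big)=0.\tag{1}$$

*Security.* The view of a helper set $\mathcal T$, including delayed uploads, is $V_{\mathcal T}=(X_{[K],\mathcal T},Z_{\mathcal T},\mathcal M^{\boldsymbol\nu}_{\mathcal T})$. For all $\boldsymbol\nu$, $|\mathcal T|\le T$ and $\mathcal U\subseteq[K]$, we require
$$I\big(W_{[K]};V_{\mathcal T}\mid W_{\mathcal U},F_{\mathcal U}\big)=0,\tag{2}$$
$$I\big(W_{[K]};Y^{\boldsymbol\nu}_{\mathcal N_{\rm UH}},V_{\mathcal T}\mid W,W_{\mathcal U},F_{\mathcal U}\big)=0.\tag{3}$$

The rates are $R_X=L_X/L$ and $R_Y=L_Y/L$, where the scheme may choose $L$. Let $\mathcal R^*(G)$ be the closure of the set of rate pairs met by schemes satisfying (1)–(3). For the complete graph, this region is $\{R_X\ge1/D,\ R_Y\ge 1/D\}$ by [1, Theorem 1].

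## III. Main Results

**Theorem 1.** *For every prime $p$ there is a constant $c=c(p)$ with the following property. For every $0<\varepsilon\le1/2$ and every $N$, there is a graph $G$ on $[N]$ of maximum degree at most $\varepsilon^{-c}$ such that, for every $\mathbb F_q$ of characteristic $p$ and all $K,N_r,T$ with $N_r-T>\varepsilon N$, a dealer-free scheme over $G$ achieves*
$$R_X=R_Y\le\frac1{N_r-T-\varepsilon N}.$$
*Each helper sends at most $\varepsilon^{-c}L_X$ symbols in total to other helpers.*

**Theorem 2.** *If $G$ has minimum degree at least $N-T-1$, then $(1/D,1/D)\in\mathcal R^*(G)$ for every $K$. If $K>1+D\ln D$, this degree condition is also necessary.*

**Theorem 3.** *Let $K\ge2D+1$ and $0<\varepsilon N\le D/3$. If $\big(\frac1{D-\varepsilon N},\frac1{D-\varepsilon N}\big)\in\mathcal R^*(G)$, then*
$$|\Gamma(\mathcal A)|>N-N_r\quad\text{for every set }\mathcal A\text{ of }\lceil2\varepsilon N\rceil\text{ helpers}.$$
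*In particular, the maximum degree of $G$ exceeds $\frac{N-N_r}{\lceil2\varepsilon N\rceil}-1$.*

*Proof.* Theorem 1 is proved in Section IV, and the sufficiency part of Theorem 2 in Section V. The necessity part and Theorem 3 are proved in Section VI. They cover nonlinear schemes with arbitrary helper keys. ∎

**Remark 1.** Fix $p$ and $0<\tau<\rho<1$. Let $T=\lceil\tau N\rceil$, $N_r=\lceil\rho N\rceil$, $K\ge2N$ and $\varepsilon<(\rho-\tau)/3$. As $N\to\infty$, the smallest maximum degree that supports the rate $1/(D-\varepsilon N)$ on both hops lies between $\frac{1-\rho}{2\varepsilon}-1-o(1)$ and $\varepsilon^{-c}$. Thus it is polynomial in $1/\varepsilon$ and bounded in $N$. The exact optimum needs degree $(1-\tau)N-O(1)$ once $K>1+D\ln D$.

**Remark 2.** Every planar graph has $o(N)$ vertices whose removal leaves components of size $o(N)$ [21]. Filling $\mathcal A$ one component at a time gives $|\Gamma(\mathcal A)|\le2\varepsilon N+o(N)$. In the setting of Remark 1 with $2\varepsilon<1-\rho$ and $N$ large, no planar graph therefore supports the rate $1/(D-\varepsilon N)$ on both hops. This includes rings, trees and planar grids.

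## IV. Proof of Theorem 1: Achievability with Bounded Degree

### A. Motivating Example: Aggregation Without Repair

Ignore security for the moment. Five nodes $0,\dots,4$ store the coordinates of words of
$$\mathcal C=\{x\in\mathbb F^5: x_0=x_1+x_2=x_3+x_4\}.$$
Nodes $1,2$ are linked to nodes $3,4$, and node $0$ has no links. If a user's symbol $x_0$ is lost, node $0$ cannot recover it. However, $c=(1,0,0,-1,-1)$ lies in $\mathcal C^\perp$, and
$$x-x_0c=(0,\ x_1,\ x_2,\ x_3+x_1+x_2,\ x_4+x_1+x_2)$$
can be computed in one round.

Let this user contribute $x-x_0c$, and let users with no losses contribute their codewords unchanged. The sum of all contributions is congruent to the sum of the codewords modulo $\mathcal C^\perp$. If the users encode into a subspace that meets $\mathcal C^\perp$ only in zero, the master recovers the sum.

With more erasures, such substitutions must be chained. The chaining only changes the coefficients used on the links, so it costs no extra round. We need a bounded-degree graph and a code of rate close to one for which it succeeds for every small set of erasures.

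### B. General Proof for Arbitrary $K,N,N_r,T$

The first lemma supplies this graph and code. It is proved in Subsection IV-C. For a directed multigraph, $\mathrm{Out}(v)$ is the set of out-neighbors of $v$. Its *averaging operator* $A$ replaces the value of a real function at $v$ by the average over the heads of the edges leaving $v$.

**Lemma 1.** *For every prime $p$ there is a constant $c_1$ such that the following holds for all $0<\eta\le1/30$ and all $N$. There are a power $Q$ of $p$ with $\max\{256,1/\eta\}\le Q\le\eta^{-c_1}$, and a directed multigraph on a set $\mathcal V$ of size $m$ with $N/\eta\le m\le Q^{33}N$. Every vertex has a loop and has in-degree and out-degree $Q^4$. Moreover:*

*(a) The operator $A$ has norm at most $4/\sqrt Q$ on functions of mean zero.*

*(b) For every field $\mathbb F\supseteq\mathbb F_Q$, there is a code $\mathcal C\subseteq\mathbb F^{\mathcal V}$ of codimension at most $4\eta m$ with the following property. Put $\mathcal D_v=\mathcal C^\perp\cap\mathbb F^{\mathrm{Out}(v)}$. For every $\mathcal B\subseteq\mathcal V$ with $|\mathcal B|\le m/Q$, there are a matrix $\Lambda$ and vectors $c_v\in\mathcal D_v$ such that $\Lambda(z,v)=0$ unless $z\in\mathrm{Out}(v)$ and $v\notin\mathcal B$, and*
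$$\Lambda x=x+\sum_{v\in\mathcal V}c_vx_v\qquad\text{for all }x\in\mathcal C.\tag{4}$$

The second lemma is the usual translation argument for linear schemes. It is proved in Subsection IV-D.

**Lemma 2.** *Consider a scheme in which, for each $\boldsymbol\nu$, all variables are linear functions of the gradients and of an independent uniform random vector. Fix $\boldsymbol\nu,\mathcal T,\mathcal U$. Suppose that for every gradient tuple with $W_{\mathcal U}=0$, some value of the random vector gives $F_{\mathcal U}=0$ and $V_{\mathcal T}=0$, and also gives $Y^{\boldsymbol\nu}_{\mathcal N_{\rm UH}}=0$ if $W=0$. Then (2) and (3) hold.*

Apply Lemma 1 with $\eta=\varepsilon/15$, and put $w=Q^{64}$. Let $\mathbb F$ be a finite field containing $\mathbb F_q$ and $\mathbb F_Q$, with more than $\max\{2^m,w\}$ elements. We count symbols over $\mathbb F$, which does not affect the rates.

*Committees and the graph.* Choose $\psi:\mathcal V\to[N]$ with fibers of size at most $\lceil m/N\rceil\le(1+\eta)m/N$. Each $v\in\mathcal V$ has a *committee* of $w$ *seats* $(v,j)$, $j\in[w]$, one for each directed walk of length $16$ from $v$. A seat is held by the helper to which $\psi$ maps the end of its walk. Each helper holds at most $w\lceil m/N\rceil$ seats.

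Join two distinct helpers in $G$ if one holds a seat of some $v$ and the other holds a seat of some $z\in\mathrm{Out}(v)$. This graph depends only on $p,\varepsilon,N$. Its degree is at most
$$w\lceil m/N\rceil\cdot2Q^4w\le Q^{166}\le\varepsilon^{-c}$$
for a suitable $c=c(p)$.

For $\mathcal S\subseteq[N]$, the fraction of the seats of $v$ held by $\mathcal S$ is $(A^{16}\mathbf 1_{\psi^{-1}(\mathcal S)})(v)$. Its mean over $v$ is at most $|\mathcal S|/N+\eta$. By Lemma 1(a), its variance is at most $(16/Q)^{16}\le Q^{-8}$. Chebyshev's inequality and $\eta\ge1/Q$ give
$$\#\big\{v:\ \mathcal S\text{ holds more than }(|\mathcal S|/N+2\eta)w\text{ seats of }v\big\}\le Q^{-6}m.\tag{5}$$

*Inner code.* Put
$$t=\lfloor(T/N+2\eta)w\rfloor,\qquad r=\lceil(N_r/N-2\eta)w\rceil,\qquad l=r-t\ge(D/N-4\eta)w>0 .$$
Fix distinct nonzero $\alpha_1,\dots,\alpha_w\in\mathbb F$. For a polynomial $f$ of degree less than $r$, let $\sigma(f)\in\mathbb F^l$ be the row vector of its $l$ lowest coefficients. We call $f$ a *sharing* of $\sigma(f)$, with *shares* $f(\alpha_j)$. In a *random sharing*, the other $t$ coefficients are fresh uniform symbols. Interpolation gives two facts.

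- **(R1)** Any $r$ shares determine $\sigma(f)$ linearly.
- **(R2)** For any set of at most $t$ positions, each $a\in\mathbb F^l$ has a sharing, depending linearly on $a$, whose shares vanish at those positions.

By (5), any set of at least $N_r$ helpers holds at least $r$ seats in all but $Q^{-6}m$ committees. Any set of at most $T$ helpers holds at most $t$ seats in all but $Q^{-6}m$ committees.

*Outer code.* There are a subspace $\mathcal X\subseteq\mathcal C$ and a linear map $\pi:\mathcal X\to\mathbb F^\kappa$, with $\kappa\ge(1-10\eta)m$, such that for every $\mathcal B\subseteq\mathcal V$ with $|\mathcal B|\le\eta m$:

- **(O1)** $\mathcal X\cap(\mathcal C^\perp+\mathbb F^{\mathcal B})=\{0\}$.
- **(O2)** $\pi$ maps $\{x\in\mathcal X:x_{\mathcal B}=0\}$ onto $\mathbb F^\kappa$.

To see this, recall that a vector space is not a union of fewer than $|\mathbb F|$ proper subspaces. Given at most $2^m$ subspaces of dimension at most $d$, we can therefore build, one basis vector at a time, a subspace of codimension at most $d$ that meets each of them only in zero.

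Apply this first in $\mathcal C$, to the subspaces $\mathcal C\cap(\mathcal C^\perp+\mathbb F^{\mathcal B})$ of dimension at most $5\eta m$. This gives (O1), with $\dim\mathcal X\ge(1-9\eta)m$. Apply it next in the space of linear functionals on $\mathcal X$, to the spans of the coordinates indexed by the sets $\mathcal B$. Take a basis of the resulting subspace as the components of $\pi$. No nonzero combination of these components vanishes on $\{x\in\mathcal X:x_{\mathcal B}=0\}$, which proves (O2).

*Users Uploading Phase.* Let $L=\kappa l$, and view $W_k$ as a $\kappa\times l$ matrix. User $k$ chooses $x_k\in\mathcal X^l$ uniformly subject to $\pi(x_k)=W_k$, where $\pi$ acts on columns. It does so by adding a uniform element of $(\ker\pi)^l$ to a fixed linear lift of $W_k$. For each row $x_{k,v}$, it draws a random sharing $f_{k,v}$ and sends $f_{k,v}(\alpha_j)$ to the holder of seat $(v,j)$.

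*Sharing and Computation Phase.* Let $\mathcal B_k$ be the set of committees in which $\mathcal N_k$ holds fewer than $r$ seats. Then $|\mathcal B_k|\le m/Q$, so Lemma 1 gives a matrix $\Lambda_k$ and vectors $c_{k,v}$ for $\mathcal B_k$. By (R1), for $v\notin\mathcal B_k$ there are $\lambda_{k,v,j}\in\mathbb F^l$, equal to zero at seats held outside $\mathcal N_k$, such that
$$x_{k,v}=\sum_j\lambda_{k,v,j}f_{k,v}(\alpha_j).$$
For $v\in\mathcal B_k$, set $\lambda_{k,v,j}=0$. All these coefficients are fixed functions of $\boldsymbol\nu$.

Each surviving seat $(v,j)$ draws a uniform mask $\rho_{v,j}\in\mathcal D_v^l$. For each $z\in\mathrm{Out}(v)$, it computes
$$a_{v,j,z}=\sum_{k=1}^K\Lambda_k(z,v)\,\lambda_{k,v,j}\,f_{k,v}(\alpha_j)+\rho_{v,j}(z),\tag{6}$$
where $\rho_{v,j}(z)$ is row $z$ of the mask. This uses only uploads that the seat received. It then draws a random sharing $g_{v,j,z}$ of $a_{v,j,z}$ and sends $g_{v,j,z}(\alpha_{j'})$ to each surviving seat $(z,j')$.

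Each surviving seat $(z,j')$ adds the symbols it receives. Its response is therefore $g_z(\alpha_{j'})$, where $g_z=\sum_{v,j}g_{v,j,z}$. All helper randomness is generated locally, so the scheme is dealer-free.

*Proof of Correctness.* Let $y$ be the matrix with rows $y_z=\sigma(g_z)$. Column $v$ of $\Lambda_k$ is zero for $v\in\mathcal B_k$. Hence (6) and (4) give
$$y=\sum_k\Lambda_kx_k+\sum_{v,j}\rho_{v,j}=\sum_kx_k+\sum_v\Big(\sum_kc_{k,v}x_{k,v}+\sum_j\rho_{v,j}\Big),\tag{7}$$
where $j$ ranges over surviving seats. The last sum lies in $(\mathcal C^\perp)^l$.

By (5) and (R1), the master recovers $y_z$ for all $z$ outside a known set $\mathcal B$ of size at most $\eta m$. It therefore knows each column of $\sum_kx_k$ modulo $\mathcal C^\perp+\mathbb F^{\mathcal B}$. By (O1), this determines $\sum_kx_k$, and applying $\pi$ gives $W$.

*Security Against Helpers.* Fix $\boldsymbol\nu,\mathcal T,\mathcal U$. Call a committee *exposed* if $\mathcal T$ holds more than $t$ of its seats. Call $v$ *unsafe* if some $z\in\mathrm{Out}(v)$ is exposed, or if no seat of $v$ is held by $\mathcal N_{\rm UH}\setminus\mathcal T$. Because of the loops, exposed committees are unsafe.

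At most $Q^{-6}m$ committees are exposed, so the first condition holds for at most $Q^{-2}m$ vertices. The complement of $\mathcal N_{\rm UH}\setminus\mathcal T$ has at most $N-D$ helpers, and $(N-D)/N+2\eta<1$. By (5), the second condition holds for at most $Q^{-6}m$ vertices. Thus there are at most $\eta m$ unsafe vertices.

By (O2), $\pi$ has a linear right inverse $\iota$ whose values vanish at all unsafe vertices. Given gradients with $W_{\mathcal U}=0$, choose the randomness as follows.

1. Put $x_k=\iota(W_k)$. For unsafe $v$, put $f_{k,v}=0$. For safe $v$, use (R2) to choose the sharing $f_{k,v}$ of $x_{k,v}$ that vanishes at the seats of $\mathcal T$. By linearity, $F_{\mathcal U}=0$.
2. For each safe $v$, choose one seat held by $\mathcal N_{\rm UH}\setminus\mathcal T$ and give it the mask $-\sum_kc_{k,v}x_{k,v}\in\mathcal D_v^l$. Set all other masks to zero.
3. For each unexposed $z$, fix one linear map as in (R2) for the seats that $\mathcal T$ holds in $z$. Use it to define every $g_{v,j,z}$ from $a_{v,j,z}$. If $z$ is exposed, every $v$ with $z\in\mathrm{Out}(v)$ is unsafe. Then $a_{v,j,z}=0$, and we put $g_{v,j,z}=0$.

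Set all unused randomness to zero. All uploads addressed to $\mathcal T$ vanish by item 1. At a seat held by $\mathcal T$, the mask and all $a_{v,j,z}$ vanish, and hence so do the polynomials $g_{v,j,z}$. Thus $Z_{\mathcal T}=0$. All messages received by $\mathcal T$ vanish by item 3. Therefore $V_{\mathcal T}=0$.

*Security Against the Master.* For the same choice of randomness, the last sum in (7) is zero, so $y=\sum_kx_k=\iota(W)$. If $W=0$, then $y=0$. By item 3, each $g_z$ is a linear function of $y_z$, so all responses vanish. Lemma 2 now gives both (2) and (3).

*Rate.* Each upload and each response contains one symbol per seat. Padding with zeros, we have $L_X=L_Y=w\lceil m/N\rceil$, so
$$R_X=R_Y\le\frac{(1+\eta)wm/N}{(1-10\eta)m\,(D/N-4\eta)w}\le\frac1{(1-11\eta)(D-4\eta N)}\le\frac1{D-15\eta N}.$$
The last expression equals $1/(D-\varepsilon N)$. Each seat sends at most $Q^4w$ symbols in the sharing round, so each helper sends at most $Q^{68}L_X\le\varepsilon^{-c}L_X$ symbols. It remains to prove the two lemmas.

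### C. Proof of Lemma 1

Put
$$b=3\lceil p^{12}\ln(1/\eta)\rceil,\qquad\delta=p^{-b},\qquad Q=p^{8b+6},\qquad\theta=Q^{-1/2}.$$
Then $Q$ satisfies the stated bounds for some $c_1=c_1(p)$, and $5\theta<\delta^4$.

*Step 1: The graph.* For $h\ge2$, consider $4\times4$ matrices over $\mathbb F_Q[\xi]/(\xi^h)$, with matrix units $E_{ij}$. Let
$$B_1=E_{12},\quad B_2=E_{23},\quad B_3=E_{34},\quad B_4=\xi E_{41},\qquad u_i(\gamma)=I+\gamma B_i\quad(\gamma\in\mathbb F_Q).$$
Indices are taken modulo $4$, so $B_iB_j=0$ unless $j=i+1$. Let $U_i=\{u_i(\gamma):\gamma\in\mathbb F_Q\}$, and let $\mathcal V_h$ be the group generated by $U_1,\dots,U_4$. The subgroups $U_i$ and $U_{i+2}$ commute.

We have $|\mathcal V_2|\le Q^{32}$, and reduction modulo $\xi^h$ gives $|\mathcal V_{h+1}|\le Q^{16}|\mathcal V_h|$. To see that the orders are unbounded, use the commutator identity
$$[I+aE_{ij},\,I+a'E_{jk}]=I+aa'E_{ik}\qquad(i,j,k\text{ distinct}).$$
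It shows that $I+E_{24}\in\mathcal V_h$. It also produces from $I+aE_{23}$, in turn, the elements $I+aE_{13}$, $I+\xi aE_{43}$ and $I+\xi aE_{23}$. Hence $|\mathcal V_h|\ge h$. Take $\mathcal V=\mathcal V_h$ for the least $h\ge2$ with $|\mathcal V_h|\ge N/\eta$. Then $m\le Q^{33}N$.

For $\omega\in\mathbb F_Q^4$, put
$$s(\omega)=u_1(\omega_1)u_3(\omega_3)u_2(\omega_2)u_4(\omega_4).$$
The edges are the pairs $(v,\omega)$, with tail $v$ and head $s(\omega)v$. All degrees equal $Q^4$, and $\omega=0$ gives a loop.

*Step 2: Expansion.* Let $(P_if)(v)$ be the average of $f(uv)$ over $u\in U_i$. Each $P_i$ is an orthogonal projection, $P_i$ commutes with $P_{i+2}$, and $A=P_2P_4P_1P_3$. Write $\bar P_i=I-P_i$.

The group generated by $U_i$ and $U_{i+1}$ consists of the $Q^3$ matrices $I+\alpha B_i+\beta B_{i+1}+\gamma B_iB_{i+1}$. Its right cosets of $U_{i+1}$ are indexed by the points $(\alpha,\gamma)\in\mathbb F_Q^2$. Its right cosets of $U_i$ are indexed by the nonvertical lines, and two cosets intersect exactly when the point lies on the line.

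Two points with different first coordinates lie on exactly one such line. Consequently, the point–line–point random walk has eigenvalue $1$ on constants and eigenvalue $0$ on mean-zero functions of $\alpha$. It has eigenvalue $1/Q$ on the orthogonal complement of these functions. Decomposing $\mathcal V$ into right cosets of this group shows that all eigenvalues of $P_{i+1}P_iP_{i+1}$ lie in $\{0,\theta^2,1\}$.

By Jordan's decomposition for two projections, the function space is an orthogonal sum of invariant lines and planes. On the lines, $P_i$ and $P_{i+1}$ commute. On the planes, they are rank-one projections at an angle with cosine $\theta$. On such a plane, their commutator has norm $\theta\sqrt{1-\theta^2}$, and $\bar P_i+\bar P_{i+1}$ has eigenvalues $1\pm\theta$. It follows that
$$\|P_iP_{i+1}-P_{i+1}P_i\|\le\theta,\qquad\bar P_i\bar P_{i+1}+\bar P_{i+1}\bar P_i\succeq-\theta(\bar P_i+\bar P_{i+1}).\tag{8}$$

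Let $\Phi=\sum_i\bar P_i$. Products of commuting projections are positive semidefinite, so (8) gives $\Phi^2\succeq(1-2\theta)\Phi$. The kernel of $\Phi$ consists of the constants, because the $U_i$ generate $\mathcal V$. Hence $\langle g,\Phi g\rangle\ge\frac12\|g\|^2$ for every $g$ of mean zero.

Take $g=Af$, where $f$ has mean zero. Then $\bar P_2g=\bar P_4g=0$. For $i\in\{1,3\}$, commuting $P_i$ past $P_4$ and $P_2$ by (8) gives $\|\bar P_ig\|\le2\theta\|f\|$. Therefore
$$\tfrac12\|g\|^2\le\sum_i\|\bar P_ig\|^2\le8\theta^2\|f\|^2,$$
which proves (a).

*Step 3: The code.* Let $\mathrm{RS}$ consist of the functions $\mathbb F_Q\to\mathbb F$ given by polynomials of degree less than $(1-\delta)Q$. We first show, following [13], that the functions $\mathbb F_Q^4\to\mathbb F$ whose restrictions to all affine lines lie in $\mathrm{RS}$ form a space of codimension at most $\eta Q^4$.

The monomials with exponents $e_1,\dots,e_4\in\{0,\dots,Q-1\}$ form a basis of all functions. Divide the top $b$ base-$p$ digit positions into $b/3$ windows of three consecutive positions. Call a monomial *good* if there is a window in which all four exponents have only zero digits. The fraction of monomials that are not good is $(1-p^{-12})^{b/3}\le\eta$.

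Consider a good monomial, with zero window $\{d,d+1,d+2\}$, restricted to a line with parameter $\gamma$. By Lucas's theorem, the restriction is a combination of powers $\gamma^{e_1'+\dots+e_4'}$, where each digit of $e_i'$ is at most the corresponding digit of $e_i$. As a function on $\mathbb F_Q$, such a power equals $\gamma^e$, where
$$e=e_1'+\dots+e_4'-j(Q-1)\in\{0,\dots,Q-1\}\quad\text{for some }0\le j\le3.$$
Since $p^{d+3}$ divides $Q$, the residue of $e$ modulo $p^{d+3}$ is at most $4(p^d-1)+3<p^{d+2}$. Thus digit $d+2$ of $e$ is zero. Every integer from $(1-\delta)Q$ to $Q-1$ has all its top $b$ digits equal to $p-1$, so $e<(1-\delta)Q$. This proves the codimension bound.

Now let
$$\mathcal E_i=\mathrm{span}_{\mathbb F_Q}\{B_i,\ B_{i-1}B_i,\ B_iB_{i+1},\ B_{i-1}B_iB_{i+1}\}.$$
These four matrices occupy the four positions in rows $i-1,i$ and columns $i+1,i+2$. Hence $\mathcal E_i$ has dimension four, products of its elements vanish, and $I+\mathcal E_i$ is a group isomorphic to $(\mathbb F_Q^4,+)$. For $u=u_{i-1}(\alpha)u_{i+1}(\beta)$, direct multiplication gives
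$$u\,u_i(\gamma)\,u^{-1}=I+\gamma(I+\alpha B_{i-1})B_i(I-\beta B_{i+1})\in I+\mathcal E_i.\tag{9}$$
These elements generate $I+\mathcal E_i$, so it is a subgroup of $\mathcal V$.

Define $\mathcal C$ to consist of all $x:\mathcal V\to\mathbb F$ such that
$$\gamma\mapsto x\big((I+\gamma B)v\big)\ \text{ lies in }\mathrm{RS}\qquad\text{for all }v\in\mathcal V,\ i\in[4],\ B\in\mathcal E_i .$$
For each $i$, this imposes the preceding line condition on each right coset of $I+\mathcal E_i$. Hence $\mathcal C$ has codimension at most $4\eta m$.

Let $\mathrm{RS}^{\otimes4}$ be the code of functions on $\mathbb F_Q^4$ that lie in $\mathrm{RS}$ along every axis-parallel line. Its nonzero words have weight at least $\delta^4Q^4$. For all $x\in\mathcal C$ and $v\in\mathcal V$, we claim that
$$\omega\mapsto x(s(\omega)v)\quad\text{and}\quad\omega\mapsto x(s(\omega)^{-1}v)\quad\text{both lie in }\mathrm{RS}^{\otimes4}.\tag{10}$$
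When $\omega_1$ or $\omega_3$ varies, its factor can be moved to the front of $s(\omega)$. When $\omega_2$ or $\omega_4$ varies, its factor can be moved to the front after conjugation by $u_1(\omega_1)u_3(\omega_3)$, and (9) applies. In each case, $s(\omega)v$ traces one of the lines in the definition of $\mathcal C$. The same argument applies to
$$s(\omega)^{-1}=u_2(-\omega_2)u_4(-\omega_4)u_1(-\omega_1)u_3(-\omega_3),$$
with odd and even indices exchanged.

*Step 4: A code on the edges.* Let $\mathcal P_{\rm tail}$ consist of the $\mathbb F$-valued functions $\phi$ on edges such that $\omega\mapsto\phi(v,\omega)$ lies in $\mathrm{RS}^{\otimes4}$ for every $v$. Let $\mathcal P_{\rm head}$ consist of those such that $\omega\mapsto\phi(s(\omega)^{-1}z,\omega)$ lies in $\mathrm{RS}^{\otimes4}$ for every $z$. Given $|\mathcal B|\le m/Q$, let $\mathcal P_{\mathcal B}$ consist of the functions supported on edges with tail in $\mathcal B$. We claim that
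$$\mathcal P_{\rm tail}\cap\mathcal P_{\rm head}\cap\mathcal P_{\mathcal B}=\{0\}.\tag{11}$$

Suppose that a nonzero $\phi$ lies in the intersection. Let its support have $a\le m/Q$ distinct tails and $a'$ distinct heads. Each of these vertices meets at least $\delta^4Q^4$ edges of the support, so the support has at least $\delta^4Q^4\max\{a,a'\}$ edges. By (a), the number of edges from these tails to these heads is at most
$$Q^4\Big(\frac{aa'}m+4\theta\sqrt{aa'}\Big)\le Q^4\Big(\frac1Q+4\theta\Big)\max\{a,a'\}.$$
This contradicts $5\theta<\delta^4$ and proves (11).

*Step 5: The matrix.* By (11), the sum $\mathcal P_{\rm tail}^\perp+\mathcal P_{\rm head}^\perp+\mathcal P_{\mathcal B}^\perp$ is the space of all edge functions. Let $\mu_0$ be the indicator of the edges with $\omega=0$. We can write
$$\mu=\mu_0+\mu_1+\mu_2,$$
where $\mu_1\in\mathcal P_{\rm tail}^\perp$, $\mu_2\in\mathcal P_{\rm head}^\perp$, and $\mu$ vanishes on the edges with tail in $\mathcal B$.

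Associate with each edge function $\phi$ the matrix
$$[\phi](z,v)=\sum_{\omega:\,s(\omega)v=z}\phi(v,\omega),$$
and put $\Lambda=[\mu]=I+[\mu_1]+[\mu_2]$. This matrix has the required support. For $x\in\mathcal C$, the second assertion in (10) gives
$$([\mu_2]x)_z=\sum_\omega\mu_2(s(\omega)^{-1}z,\omega)\,x(s(\omega)^{-1}z)=0 .$$
Let $c_v$ be column $v$ of $[\mu_1]$. It is supported on $\mathrm{Out}(v)$, and the first assertion in (10) gives
$$\langle c_v,x\rangle=\sum_\omega\mu_1(v,\omega)\,x(s(\omega)v)=0\qquad\text{for all }x\in\mathcal C .$$
Thus $c_v\in\mathcal D_v$, and (4) follows. ∎

### D. Proof of Lemma 2

Take two gradient tuples that agree on $\mathcal U$, and apply the hypothesis to their difference. Adding the resulting value to the random vector preserves its uniform distribution. It maps executions with the first tuple to executions with the second, without changing $(V_{\mathcal T},F_{\mathcal U})$. Hence the law of $(V_{\mathcal T},F_{\mathcal U})$ given $W_{[K]}$ depends only on $W_{\mathcal U}$, which implies (2). If the two tuples have the same sum, the responses are also unchanged, which implies (3). ∎

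## V. Proof of Theorem 2: Achievability of the Exact Optimum

Suppose that each helper has at most $T$ non-neighbors among the other helpers. Work over an extension $\mathbb F$ of $\mathbb F_q$ with more than $N$ elements. Use the inner code of Section IV-B with $(w,r,t)=(N,N_r,T)$, so that $L=l=D$.

*Users Uploading Phase.* User $k$ draws a random sharing $f_k$ of $W_k$ and sends $f_k(\alpha_n)$ to helper $n$.

*Sharing and Computation Phase.* The third party prepares an independent copy of the following keys for each possible $\mathcal N_{\rm UH}$. It draws a random sharing $g_0$ of zero, and a uniform symbol $\zeta_{i,n}$ for each ordered pair of adjacent surviving helpers. It sets
$$\zeta_{n,n}=g_0(\alpha_n)-\sum_{i\ne n}\zeta_{i,n}.$$
Helper $i$ receives the symbols $\zeta_{i,n}$, including $\zeta_{i,i}$.

By (R1), write $W_k=\sum_{i\in\mathcal N_k}\lambda_{k,i}f_k(\alpha_i)$. Surviving helper $i$ computes
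$$a_i=\sum_{k:\,i\in\mathcal N_k}\lambda_{k,i}f_k(\alpha_i),$$
so that $\sum_ia_i=W$. By (R2), it forms a sharing $g_i$ of $a_i$, linear in $a_i$, that vanishes at its non-neighbors. It sends $g_i(\alpha_n)+\zeta_{i,n}$ to each surviving neighbor $n$ and to itself. Each helper responds with the sum of what it receives.

*Proof of Correctness.* The response of helper $n$ is $(g_0+\sum_ig_i)(\alpha_n)$. This polynomial is a sharing of $W$, so any $N_r$ responses determine $W$.

*Security.* Given gradients with $W_{\mathcal U}=0$, use (R2) to choose each $f_k$ vanishing on $\mathcal T$, with $f_k=0$ for $k\in\mathcal U$. Then $g_i=0$ for every surviving $i\in\mathcal T$. Choose $\zeta_{i,n}=-g_i(\alpha_n)$ for $i\ne n$, which makes all inter-helper messages zero. Let $g$ be the sharing of $W$ given by (R2) for $\mathcal T$, and choose $g_0=g-\sum_ig_i$. Set the unused keys to zero.

For surviving $i\in\mathcal T$, the keys $\zeta_{i,n}$ with $n\ne i$ vanish, and $\zeta_{i,i}=g(\alpha_i)-g_i(\alpha_i)=0$. Hence $V_{\mathcal T}=0$. The responses are the shares of $g$, which vanish if $W=0$. Lemma 2 gives (2) and (3).

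*Rate.* We have $L_X=L_Y=1$ and $L=D$, so $R_X=R_Y=1/D$.

## VI. Converse Proof

Both converses follow from one inequality.

**Lemma 3.** *Let $K\ge2$, $1\le|\mathcal A|\le S$ and $J=\lceil D/|\mathcal A|\rceil$. Every $(R_X,R_Y)\in\mathcal R^*(G)$ satisfies*
$$\big(|\Gamma(\mathcal A)|-S\big)^+R_Y+(J-1)(DR_X-1)\ge1-(1-1/J)^{K-1}.\tag{12}$$

*Proof.* The inequality is preserved under limits, so it suffices to consider one scheme. Choose $N_r$ helpers outside $\mathcal A$. Divide them into a set $\mathcal T$ of size $T$ and blocks $\mathcal I_1,\dots,\mathcal I_J$, each of size at most $|\mathcal A|$. Put $\mathcal I=\bigcup_j\mathcal I_j$, so that $|\mathcal I|=D$.

By (2), $W_k$ is independent of $X_{k,\mathcal T}$. By [1, Lemma 3], any $N_r$ uploads of user $k$ determine $W_k$. Therefore
$$L\le H(X_{k,\mathcal I}\mid X_{k,\mathcal T})\le DL_X.\tag{13}$$

For $k=1,\dots,K-1$ in turn, we choose $j_k\in[J]$ and let user $k$ reach
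$$\mathcal N_k=\mathcal A\cup\mathcal T\cup(\mathcal I\setminus\mathcal I_{j_k}).$$
This set has at least $N_r$ elements. Let $\bar W_k=W_1+\dots+W_k$. Let $O_k$ collect the uploads of users $1,\dots,k$ that are received outside $\mathcal A$, and put
$$e_k=L-H(\bar W_k\mid O_k),\qquad e_0=L .$$
We show that $j_k$ can be chosen so that
$$e_k\le(1-1/J)(e_{k-1}+DL_X-L).\tag{14}$$

Abbreviate $C=(O_{k-1},X_{k,\mathcal T})$, $X=X_{k,\mathcal I}$ and $X_{-j}=X_{k,\mathcal I\setminus\mathcal I_j}$. The uniform vector $W_k$ is independent of $(\bar W_{k-1},C)$, so $H(\bar W_k\mid C)=L$. The choice $j_k=j$ thus gives
$$e_k=I(\bar W_k;X_{-j}\mid C).$$
Also, $(X,X_{k,\mathcal T})$ determines $W_k$ and is independent of $(\bar W_{k-1},O_{k-1})$. Hence $I(\bar W_k;X\mid C)=e_{k-1}$, and (13) gives $H(X\mid\bar W_k,C)\ge L-e_{k-1}$. Consequently,
$$\begin{aligned}\sum_{j=1}^JI(\bar W_k;X_{-j}\mid C)&=\sum_jH(X_{-j}\mid C)-\sum_jH(X_{-j}\mid\bar W_k,C)\\&\le(J-1)DL_X-(J-1)H(X\mid\bar W_k,C)\\&\le(J-1)(DL_X-L+e_{k-1}),\end{aligned}$$
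where the first inequality uses the upload lengths and Han's inequality. Choosing the smallest summand proves (14). Iterating it gives
$$e_{K-1}\le(1-1/J)^{K-1}L+(J-1)(DL_X-L).\tag{15}$$

Finally, let user $K$ reach all helpers, so that all of them survive. Let the master miss $S$ helpers, including as many members of $\Gamma(\mathcal A)$ as possible. Since there is one sharing round, every response from outside $\Gamma(\mathcal A)$ is a function of $(O_{K-1},W_K,F_K,Z_{[N]})$. By (1) and independence,
$$\big(|\Gamma(\mathcal A)|-S\big)^+L_Y\ge H(W\mid O_{K-1},W_K,F_K,Z_{[N]})=L-e_{K-1}.$$
Combining this with (15) proves (12). ∎

### A. Exact Optimum: Proof of Necessity in Theorem 2

Take $R_X=R_Y=1/D$ and $\mathcal A=\{i\}$, so that $J=D$. When $K>1+D\ln D$, (12) gives
$$\big(|\Gamma(\{i\})|-S\big)^+\ge D-D(1-1/D)^{K-1}>D-1 .$$
The left side is an integer, so $|\Gamma(\{i\})|\ge S+D=N-T$. Thus helper $i$ has at least $N-T-1$ neighbors. ∎

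### B. Near-Optimal Rates: Proof of Theorem 3

Let $|\mathcal A|=\lceil2\varepsilon N\rceil$. If $|\mathcal A|>S$, the claim is immediate. Otherwise Lemma 3 applies, with $J\le D$ and $J-1<D/(2\varepsilon N)$. For $R_X=1/(D-\varepsilon N)$, we have
$$(J-1)(DR_X-1)<\frac{D/2}{D-\varepsilon N}\le\frac34,\qquad(1-1/J)^{K-1}\le e^{-2}<\frac14 .$$
Hence (12) forces $|\Gamma(\mathcal A)|>S$. The degree bound follows because $|\Gamma(\mathcal A)|\le(\Delta+1)|\mathcal A|$ in a graph of maximum degree $\Delta$. ∎

## VII. Conclusions

We studied how much inter-helper connectivity hierarchical secure coded gradient aggregation requires. With enough users, the exact optimal rates need minimum degree $N-T-1$. Allowing a loss of $\varepsilon N$ in the denominator of the rates reduces the required degree to a polynomial in $1/\varepsilon$, with one sharing round and no trusted third party.

The construction establishes a scaling law, and its constants and block length are too large for direct use. We have not determined the best exponent in the degree, or whether it can be made independent of the field characteristic. The full region $\mathcal R^*(G)$ for a given graph also remains open.
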